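\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\ms}{\mu_{\mathrm{s}}}
\newcommand{\mt}{\mu_{\mathrm{tr}}}
\newcommand{\mw}{\mu_{\mathrm{sw}}}
\newcommand{\ind}{\mathbf{1}_{n\neq c}}

\begin{document}

\title{\huge Monotone Rules for Deadline-Constrained Spectrum Handoff: Counterexamples and a Short Proof Under Additional Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper re-examines the theorem of Xue, Gong, Lo, Tian, and Zhang that deadline-constrained spectrum access with handoff has optimal decision rules of threshold type in the remaining data size.
The theorem cannot be proved at full strength, because it is false: a two-slot example refutes three of its four cases.
We give short proofs of the fourth case and of restricted versions of the others.
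If the silent cost is zero, or if it and the penalty are too small to justify sending a final block of data, an idle and good current channel has an explicit threshold.
If, in addition, either switching is free, or the channels are identical and memoryless with rate ratio one or two, all four cases hold on each residue class of the data size modulo the good per-slot rate.
For equal rates, the same conditions give the original conclusion.
\end{abstract}

\section{Introduction}
In a cognitive radio network, a secondary user (SU) may send data only on channels that the primary users leave idle.
An SU with a deadline must weigh the costs of transmitting and of changing channels against a penalty on late data.
The best choice can be computed from a Markov decision process (MDP), but the resulting table has an entry for every remaining data size.
So, it is useful to know when a few thresholds can replace that table.

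Several works have studied this question without handoff.
For packet-by-packet transmission over a Markov channel, \cite{Ngo} obtained threshold policies under a convex terminal penalty; see also \cite[Sec.~3.6]{Kri}.
For Wi-Fi offloading, \cite{DAWN} gave threshold results based on superadditivity.
However, monotonicity cannot be taken for granted.
Optimal rules can behave irregularly in stochastic knapsack problems with unequal item sizes \cite{PRK}, and \cite{SM} found nonmonotone optimal policies for energy harvesting transmitters.

With handoff, \cite{Wu} studied the structure of optimal policies under an overtime penalty.
Building on it, Xue \emph{et al.} \cite{Xue} modeled the occupancy and quality of every channel, and asserted a four-case threshold theorem \cite[Theorem~4]{Xue}.
Their argument rests on a subadditivity lemma.
However, both the lemma and the theorem fail in the stated generality.
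We are not aware of an earlier correction.

We set out to simplify the proof of that theorem.
Since no proof of the full statement can exist, our contributions are instead the following.
\begin{enumerate}
\item In Section~\ref{sec:mono}, we show that Cases 1--3 of the theorem are false, whereas Case 4 always holds.
\item In the same section, we establish corrected versions of Cases 1--3. An explicit threshold for an idle and good current channel needs only condition (C1), on the silent cost. Thresholds on residue classes in all cases need, in addition, either free switching or identical memoryless channels with rate ratio one or two.
\item In Section~\ref{sec:res}, we work out the counterexamples. One of them is the simulation setting of \cite{Xue} with a tenfold penalty. Others show that our restrictions cannot simply be deleted.
\end{enumerate}
No result of \cite{Xue} is used in the proofs, and our tools are of familiar kinds.
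Lemma~\ref{l:theta} is an interchange argument written as an induction.
Lemma~\ref{l:exch} adapts the standard propagation of supermodularity through admission decisions, surveyed in \cite{Koole}.
The two-rate counterexamples exploit the effect of unequal sizes known from \cite{PRK}.
We make no claim about the models of \cite{DAWN,Wu}.

\section{System Model}
We use the model of \cite{Xue}.
An SU has slots $1,\dots,D$ in which to send its data over channels $\mathcal M=\{1,\dots,M\}$.
Channel $m$ has an occupancy $o^m\in\{0\text{ (busy)},1\text{ (idle)}\}$ and a quality $q^m\in\{0\text{ (bad)},1\text{ (good)}\}$.
These are independent Markov chains with transition matrices $\alpha^m$ and $\beta^m$, and the SU observes $x=(o,q)$ before acting.
In one slot, an idle channel $m$ carries $r^m=r_G$ bits if it is good and $r^m=r_B$ bits if it is bad, where $1\le r_B\le r_G$ are integers.

A transmission costs $\mt\ge0$ and a change of channel costs $\mw\ge0$.
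A silent slot costs $\ms\ge0$ as long as data remain.
If $v$ bits remain after slot $D$, the SU pays $w(v)$, where $w$ is convex and nondecreasing with $w(0)=0$.
We let $v$ range over all integers, with $v\le0$ meaning that the transfer is complete, and put $w(v)=0$ for $v<0$.
This extension is convex.
Since $v$ never increases, the initial data size plays no further role.

\section{Optimal Access Policies}
\subsection{MDP Formulation}
\underline{\emph{States:}} A state is $s=(v,x,c)$, where $c$ is the current channel.

\underline{\emph{Actions:}} Action $(0,n)$ selects channel $n$ and stays silent.
Action $(1,n)$ selects channel $n$ and transmits; it requires that $n$ be idle and $v\ge1$.

\subsection{MDP Solution}
Let $U_t^*(s)$ be the least expected cost from slot $t$ onward, and put
\[
W_t(v,x,n)=\mathbb E\big[U^*_{t+1}(v,x_{t+1},n)\mid x_t=x\big].
\]
We have $U^*_{D+1}(s)=w(v)$, and $U_t^*(s)=0$ for $v\le0$.
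For $v\ge1$ and $t\le D$, we have $U_t^*(s)=\min_aU_t(s,a)$, where
\begin{align}
U_t(s,(0,n))&=\ms+\mw\ind+W_t(v,x,n),\label{e:0}\\
U_t(s,(1,n))&=\mt+\mw\ind+W_t(v-r^n,x,n).\label{e:1}
\end{align}
We call $U_t(s,a)$ the cost of $a$, and call $a$ optimal if it attains the minimum.

\begin{lemma}\label{l:basic}
$W_t$ is nondecreasing in $v$.
Action $(0,c)$ costs no more than any $(0,n)$.
If $c$ and $n$ are idle and $r^c\ge r^n$, then $(1,c)$ costs no more than $(1,n)$.
\end{lemma}

All lemmas are proved in Appendix~\ref{a:lem}.

\section{Monotone Optimal Decision Rules}\label{sec:mono}
We begin with the assertion of \cite{Xue}.
Each pair $(x,c)$ falls into one of four cases, and each case has an ordered list of actions.
\begin{enumerate}
\item Channel $c$ is idle, and no idle channel has better quality: $(0,c),\ (1,c)$.
\item Channel $c$ is busy, and $n^\diamond$ is an idle channel of best quality: $(0,c),\ (1,n^\diamond)$.
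\item Channel $c$ is idle and bad, and $n^\star$ is idle and good: $(0,c),\ (1,c),\ (1,n^\star)$.
\item No channel is idle: $(0,c)$.
\end{enumerate}
For fixed $t,x,c$, call a rule \emph{monotone} on a set of data sizes if, on that set, it uses only listed actions and never moves back in the list as $v$ grows.
Equivalently, successive actions are separated by thresholds, which may coincide or be infinite.
Theorem~4 of \cite{Xue} asserts that, for all $t,x,c$, some optimal rule is monotone on the set of all data sizes.

\begin{theorem}\label{t:false}
This assertion is false in each of Cases 1, 2, and 3, already for $M=3$ and $D=2$.
\end{theorem}

The proof is given in Section~\ref{sec:counter}.
To state what can be recovered, we introduce three conditions.
\begin{itemize}
\item[] \textbf{(C1)} Either $\ms=0$, or $w(r_G)+D\ms\le\mt$.
\item[] \textbf{(C2)} $\mw=0$.
\item[] \textbf{(C3)} $r_G\in\{r_B,2r_B\}$, and the channels are identical and memoryless: all rows of all $\alpha^m$ agree, and so do all rows of all $\beta^m$.
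\end{itemize}
With $\min\emptyset=\infty$, define
\begin{equation}\label{e:theta}
\theta=\min\{v\ge1: w(v)-w(v-r_G)\ge\mt-\ms\}.
\end{equation}

The next two lemmas remove the silent cost and settle the decision at rate $r_G$ when no switching cost is due.

\begin{lemma}\label{l:silent}
Assume (C1), and replace $(\ms,\mt)$ by $(0,\mt-\ms)$.
Every action that is optimal in the new model is optimal in the original one.
\end{lemma}

\begin{lemma}\label{l:theta}
Assume $\ms=0$.
If $v<\theta$, then $(0,c)$ is optimal.
If $v\ge\theta$, then for all $t,x,n$,
\begin{equation}\label{e:gain}
W_t(v,x,n)\ge\mt+W_t(v-r_G,x,n).
\end{equation}
\end{lemma}

For the other decisions we need a substitute for convexity, which the recursion does not preserve.
Given positive integers $d,g$, call $f:\mathbb Z\to\mathbb R$ \emph{$(d,g)$-superadditive} if
\begin{equation}\label{e:super}
f(v+d+g)+f(v)\ge f(v+d)+f(v+g)
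\end{equation}
for all $v$.
Convex functions have this property, and averaging preserves it.

\begin{lemma}\label{l:exch}
Let $\mathcal R$ be a nonempty set of integers whose pairwise differences lie in $\{0,\pm d,\pm g\}$, and let $\kappa_r$, $r\in\mathcal R$, be real constants.
If $f$ is $(d,g)$-superadditive, then so is
\[
F(v)=\min_{r\in\mathcal R}\{\kappa_r+f(v-r)\}.
\]
\end{lemma}

We can now state the corrected theorem.

\begin{theorem}\label{t:main}
Fix $t\le D$, $x$, and $c$.
\begin{enumerate}
\item[(a)] For all parameters, $(0,c)$ is optimal in Case 4, and one of $(0,c),(1,c)$ is optimal in Case 1. If $t=D$, every case has an optimal rule that is monotone on all data sizes.
\item[(b)] Assume (C1). Then $(0,c)$ is optimal in every case when $v<\theta$. If $c$ is idle and good, an optimal rule is
\[
\pi_t^*(s)=\begin{cases}(0,c),&v<\theta,\\(1,c),&v\ge\theta.\end{cases}
\]
\item[(c)] Assume (C1), together with (C2) or (C3). Then every case has an optimal rule that is monotone on each residue class of $v$ modulo $r_G$. If moreover $r_G=r_B$, the rule can be chosen monotone on all data sizes.
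\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{a:thm}.
The threshold in (b) depends on neither the slot, the channel dynamics, nor the switching cost, so it requires no backward induction.

\section{Results}\label{sec:res}
This section proves Theorem~\ref{t:false} and examines the restrictions in Theorem~\ref{t:main}.
All values are exact evaluations of \eqref{e:0} and \eqref{e:1}.

\subsection{Failure of Monotone Policies}\label{sec:counter}
\begin{proof}[Proof of Theorem~\ref{t:false}]
Take $M=3$, $D=2$, $r_B=1$, $r_G=2$, $\ms=1$, $\mt=\mw=2$, and $w(v)=10v$ for $v\ge0$.
Choose the transition matrices so that, whatever the state in slot 1, channel 1 is idle and good in slot 2 while the others are busy.
Any remaining data are then best served on channel 1 in slot 2, so
\[
\begin{array}{c|cccc}
v&0&1&2&3\\\hline
W_1(v,x,1)&0&2&2&12\\
W_1(v,x,n),\ n\ne1&0&4&4&14
\end{array}
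\]
In slot 1, let channel 1 be idle and bad, and channel 3 busy.

\emph{Case 1:} Let $c=1$ and let channel 2 be busy.
At $v=1$, action $(0,1)$ costs 3 and $(1,1)$ costs 2.
At $v=2$, they cost 3 and 4.
So the SU must transmit at $v=1$ and be silent at $v=2$.

\emph{Case 3:} Let $c=1$ and let channel 2 be idle and good.
The new action $(1,2)$ costs 4 at both sizes, so the same reversal occurs.

\emph{Case 2:} Let $c=3$ and $v=3$, and let channel 2 be idle and good.
The listed actions $(0,3)$ and $(1,2)$ cost 15 and 8.
The unlisted action $(1,1)$, which selects the bad channel, costs 6.
\end{proof}

These comparisons are strict.
By continuity, they survive small perturbations that make all transition probabilities positive and the penalty strictly convex on $v\ge0$.

The example also locates the errors in \cite{Xue}.
In Case 1, the advantage of transmitting falls from $1$ to $-1$ as $v$ grows, contrary to \cite[Lemma~3]{Xue}.
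Inequality (21) in the proof of that lemma would make $U_1^*$ convex at this channel state, but its values at $v=0,1,2$ are $0,2,3$.
Case 2 contradicts \cite[Eq.~(18)]{Xue}, which overlooks the effect of the selected channel on later switching costs.

\subsection{The Simulation Setting of \cite{Xue}}
Measure data in Mbit.
The simulations in \cite{Xue} have three channels, each of which changes occupancy with probability $0.8$ per slot and is good with probability $0.5$ independently of the past.
The other parameters are $r_B=1$, $r_G=2$, $\ms=0.01$, $\mt=40$, $\mw=5$, and $w(v)=5v^2$.

Change only the penalty, to $w(v)=50v^2$.
In slot $D-1$, let $c=1$ be idle and bad and let the other channels be busy.
Table~\ref{tab} lists the possibilities for slot $D$, and gives
\[
W_{D-1}(1,x,1)=44.16032,\quad W_{D-1}(2,x,1)=63.88032.
\]
At $v=1$, transmission costs $40$ and silence costs $44.17032$.
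At $v=2$, they cost $84.16032$ and $63.89032$.
Thus Case 1 fails here too.

\begin{table}[t]
\centering
\caption{Optimal cost in the last slot when $w(v)=50v^2$}\label{tab}
\begin{tabular}{llccc}
\hline
Channel 1&Best other idle channel&Prob.&$v=1$&$v=2$\\\hline
idle, good&any or none&0.100&40&40\\
idle, bad&good&0.064&40&45\\
idle, bad&bad or none&0.036&40&90\\
busy&good&0.512&45&45\\
busy&bad&0.256&45&95\\
busy&none&0.032&50.01&200.01\\\hline
\end{tabular}
\end{table}

With the original penalty, (C1) holds for $D\le2000$, and Theorem~\ref{t:main}(b) gives $\theta=2.9995$ Mbit.
Neither (C2) nor (C3) holds, and we do not determine whether all the other rules are monotone for those exact parameters.

\subsection{Role of the Restrictions}
In each example below, we compare actions in slot 1.

\emph{1) Condition (C1):}
Take one channel that is always idle and good, with $r_B=r_G=1$, $D=2$, $\ms=2$, $\mt=3$, $\mw=0$, and $w=0$.
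Silence costs 4 at both $v=1$ and $v=2$, while transmission costs 3 and 5.
So (C1) cannot be deleted from (b) or (c).

\emph{2) Residue classes:}
Take one channel, with $r_B=1$, $r_G=2$, $D=2$, $\ms=\mw=0$, $\mt=2$, and $w(v)=3v$.
The channel is idle and bad in slot 1.
In slot 2, regardless of the past, it is good, and it is idle with probability $1/2$.
All three conditions hold.
At $v=1,2$, silence costs $5/2$ and $4$, while transmission costs $2$ and $9/2$.
So (c) cannot be strengthened to a single threshold for unequal rates.

\emph{3) The channel assumption in (C3):}
Take $M=D=3$, $r_B=r_G=1$, $\ms=0$, $\mt=1$, $\mw=2$, and $w(v)=4v$.
The current channel 1 is always busy, and channel 2 is idle only in slot 1.
Channel 3 starts busy, becomes idle with probability $1/2$ per slot, and then stays idle.
At $v=1$, action $(1,2)$ costs 3 and silence costs $\frac34\cdot3+\frac14\cdot4=\frac{13}4$.
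At $v=2$, action $(1,2)$ costs $3+\frac{13}4=\frac{25}4$ and silence costs $\frac12\cdot4+\frac14\cdot7+\frac14\cdot8=\frac{23}4$.
So Case 2 can fail even with equal rates and no silent cost.

\emph{4) The rate assumption in (C3):}
Take $M=2$, $D=3$, $r_B=2$, $r_G=3$, $\ms=0$, $\mt=2$, $\mw=1$, and $w(v)=10v$.
Start in Case 3, and let both channels be idle and bad from slot 2 onward, regardless of the past.
The three listed actions cost $4,4,3$ at $v=3$, and $24,6,7$ at $v=6$.
The optimal action moves back in the list within one residue class.

\section{Conclusion}
We have shown that Cases 1--3 of the threshold theorem in \cite{Xue} are false and that Case 4 is true.
Under (C1), an idle and good current channel has the explicit threshold \eqref{e:theta}.
Under (C1) together with (C2) or (C3), one four-point inequality restores all four cases on residue classes modulo $r_G$.
These conditions are sufficient, and we have not characterized all parameters for which thresholds exist.
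Identical channels with memory and a positive switching cost are a natural next case.

\appendices
\section{Proofs of the Lemmas}\label{a:lem}
\begin{proof}[Proof of Lemma~\ref{l:basic}]
The penalty is nondecreasing.
If $W_t$ is nondecreasing, then \eqref{e:0} and \eqref{e:1} show that $U_t^*$ is nondecreasing on $v\ge1$.
It is also nonnegative and vanishes on $v\le0$, so it is nondecreasing everywhere.
Averaging completes the backward induction.

Changing the current channel alters the cost of any action by at most $\mw$.
Minimizing and averaging gives $W_t(v,x,c)\le\mw+W_t(v,x,n)$.
Both comparisons now follow from \eqref{e:0}, \eqref{e:1}, and monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:silent}]
We may assume $\ms>0$ and $v\ge1$.
Mark the new model by a tilde, and put $H=D-t+1$.
We prove $U_t^*(s)=\widetilde U_t^*(s)+H\ms$ by backward induction, the case $t=D+1$ being clear.

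An action that does not complete the transfer satisfies $U_t(s,a)=\widetilde U_t(s,a)+H\ms$ by the induction hypothesis.
An action that completes it satisfies $U_t(s,a)=\widetilde U_t(s,a)+\ms$.
It also requires $v\le r_G$, so (C1) gives
\[
U_t(s,a)\ge\mt\ge w(v)+H\ms\ge\widetilde U_t^*(s)+H\ms.
\]
The last step holds because permanent silence costs $w(v)$ in the new model.
Hence every action satisfies
\[
\widetilde U_t^*(s)+H\ms\le U_t(s,a)\le\widetilde U_t(s,a)+H\ms.
\]
Taking $a$ optimal in the new model proves both the induction step and the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:theta}]
We show by backward induction that $W_t=w$ on $v<\theta$ and that \eqref{e:gain} holds on $v\ge\theta$.
Both are true for $W_D=w$, by convexity.
Assume them for $W_t$.

If $1\le v<\theta$, then $(0,c)$ costs $w(v)$, and every transmission costs at least $\mt+w(v-r_G)>w(v)$.
So $(0,c)$ is optimal and $U_t^*(s)=w(v)$, as is also the case for $v\le0$.

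If $v\ge\theta$, every action $(b,n)$ satisfies
\begin{align*}
U_t(s,(b,n))&\ge\mt+\big[\mw\ind+W_t(v-r_G,x,n)\big]\\
&\ge\mt+U_t^*(v-r_G,x,c).
\end{align*}
The first line uses \eqref{e:gain} if $b=0$ and monotonicity if $b=1$.
The second holds because the bracket is the cost of $(0,n)$ at size $v-r_G$.
Minimizing and averaging gives both statements for $W_{t-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exch}]
Let $r$ attain $F(v+d+g)$ and let $r'$ attain $F(v)$.
By the symmetry between $d$ and $g$, we may assume $r'-r\in\{0,\pm g\}$.
Then $v+g-r$ exceeds $v-r'$ by $0$, $g$, or $2g$.
By \eqref{e:super}, the increment $f(u+d)-f(u)$ does not decrease when $u$ increases by $g$.
Therefore
\begin{align*}
&f(v+d+g-r)+f(v-r')\\
&\qquad\ge f(v+g-r)+f(v+d-r').
\end{align*}
Add $\kappa_r+\kappa_{r'}$.
The left side becomes $F(v+d+g)+F(v)$, and the right side becomes at least $F(v+g)+F(v+d)$.
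\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{a:thm}
We always choose $(0,c)$ at $v=0$.
For $v\ge1$, we use the following observation.
Suppose that some action of a list is always optimal, and that the advantage of each action over each earlier one is nondecreasing along a set of sizes.
Then the last optimal action in the list gives a monotone rule on that set, because an action that is no worse than all earlier ones remains so.

\emph{Part (a):}
The first sentence follows from Lemma~\ref{l:basic}.
For $t=D$, the function $W_D=w$ is nondecreasing and independent of the channel, so the listed actions suffice.
By convexity, $w(v-r)-w(v-r')$ is nondecreasing for $r\le r'$, and the observation applies.

For the other parts, Lemma~\ref{l:silent} lets us assume $\ms=0$.
This reduction does not affect $\theta$, (C2), or (C3).

\emph{Part (b):}
Lemma~\ref{l:theta} covers $v<\theta$.
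If $c$ is idle and good, Lemma~\ref{l:basic} leaves only $(0,c)$ and $(1,c)$, and \eqref{e:gain} makes the latter optimal for $v\ge\theta$.

\emph{Part (c):}
First, $W_t(v,x,n)$ does not depend on $n$.
Under (C2), this is because $c$ does not enter \eqref{e:0} or \eqref{e:1}.
Under (C3), relabeling the channels changes neither the model nor the distribution of the next channel state.
Write $W_t(v,x)$ for the common value.

Since $W_t$ is nondecreasing, the listed actions suffice, with any fixed choice of $n^\diamond$ or $n^\star$.
In Case 3, we can discard $(1,n^\star)$ if $r_G=r_B$, and we can discard $(1,c)$ if $r_G>r_B$ and $\mw=0$.
Label the remaining actions by their rates $r$, with silence having rate 0, and let $\kappa_r$ be their immediate costs.
Then
\begin{equation}\label{e:menu}
U_t^*(v,x,c)=\min_{r\in\mathcal R}\{\kappa_r+W_t(v-r,x)\},
\end{equation}
where $\mathcal R$ is $\{0\}$, $\{0,r_B\}$, $\{0,r_G\}$, or, only when $r_G=2r_B$, $\{0,r_B,r_G\}$.
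Equation \eqref{e:menu} also holds for $v\le0$, where both sides vanish.

Each of these sets satisfies the hypothesis of Lemma~\ref{l:exch} with $(d,g)=(r_B,r_G)$.
Starting from the convex function $W_D=w$, and alternating that lemma with averaging, we find that every $W_t(\cdot,x)$ is $(r_B,r_G)$-superadditive.
That is, $W_t(v,x)-W_t(v-r_B,x)$ is nondecreasing on each residue class modulo $r_G$.

If all members of $\mathcal R$ are multiples of $r_B$, the advantage of a faster action over a slower one is a constant plus a sum of shifts of this increment.
The observation then applies on each residue class.
Otherwise, $\mathcal R=\{0,r_G\}$ and (C2) holds.
In that case $\kappa_{r_G}=\mt$, and Lemma~\ref{l:theta} gives the threshold $\theta$.

Finally, if $r_G=r_B$, then $\mathcal R\subseteq\{0,r_G\}$, and the same induction works with $(d,g)=(1,r_G)$.
So $W_t(v,x)-W_t(v-r_G,x)$ is nondecreasing in $v$, and the observation applies on all data sizes.\hfill$\square$

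\end{document}
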